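# On the limit points of quasi-Newton trust region methods

Claude

*Autonomous unpublished manuscript*

**Abstract:** Trust region methods for minimizing $F(x)$, $x\in\mathcal R^n$, are known to give $\liminf\|\nabla F(x_k)\|=0$ when the matrices $B_k$ of their quadratic models grow at most linearly with $k$. Proofs that every limit point is stationary require further assumptions on the calculated sequences, usually that $B_k$ stays bounded. We ask whether quasi-Newton methods need such assumptions. It is proved that $\nabla F(x_k)\to0$ if $F$ is real analytic, if the initial level set is bounded, and if $\|B_k\|=O(\sqrt k)$. The method may demand a sufficient decrease in $F$, or it may accept any decrease subject to a mild restriction on the radius. The symmetric Broyden (PSB) formula provides this growth rate whenever the radii are bounded, so no assumption on its matrices is needed. The exponent $1/2$ cannot be increased, even for polynomials. Furthermore, analyticity cannot be replaced by infinite differentiability. For each of the PSB, safeguarded SR1 and BFGS formulae, we construct a $C^\infty$ function of two variables, with bounded level sets, on which a textbook algorithm has a nonstationary limit point. That algorithm solves its subproblems exactly, demands a sufficient decrease, and updates $B_k$ after both accepted and rejected steps.

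## 1. Introduction

On its $k$-th iteration, a trust region method has a point $x_k$, the gradient $g_k=\nabla F(x_k)$, a symmetric matrix $B_k$ and a radius $\Delta_k>0$. It finds a step $s_k$ that reduces the model

$$Q_k(s)=F(x_k)+s^Tg_k+\tfrac12s^TB_ks,\qquad \|s\|\le\Delta_k,\tag{1.1}$$

and it chooses $x_{k+1}$ and $\Delta_{k+1}$ after inspecting the ratio

$$\rho_k=\frac{F(x_k)-F(x_k+s_k)}{F(x_k)-Q_k(s_k)}.\tag{1.2}$$

A quasi-Newton update then supplies a matrix that satisfies

$$B_{k+1}s_k=t_k,\qquad\text{where}\quad t_k=\nabla F(x_k+s_k)-\nabla F(x_k).\tag{1.3}$$

The standard updates do not come with a uniform bound on $\|B_k\|$. Therefore the theory that began with Powell (1970) was developed by Powell (1984, 2010) to allow $\|B_k\|=O(k)$. Its conclusion is

$$\liminf_{k\to\infty}\|g_k\|=0.\tag{1.4}$$

This leaves open the possibility that the iterates return infinitely often to the neighbourhood of a point that is not stationary. One would like to have the limit

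$$\lim_{k\to\infty}\|g_k\|=0.\tag{1.5}$$

There are two obstacles. One is the acceptance of steps whose ratios (1.2) are tiny, which causes (1.5) to fail in the examples of Yuan (1998) and Powell (2010). It is removed by demanding a sufficient decrease, and then (1.5) holds if the matrices are bounded (Conn, Gould and Toint, 2000, Theorem 6.4.6).

The other obstacle is the growth of $B_k$. Toint (1988) and Conn, Gould and Toint (1988) obtain (1.5) by assuming that the product of $F(x_k)-F(x_{k+1})$ with the largest matrix norm so far tends to zero, but this cannot be checked in advance. The recent theory of Rieussec and Bastin (2026) still gives (1.5) for bounded matrices and (1.4) for linear growth. The complexity bounds of Diouane, Habiboullah and Orban (2024) for unbounded matrices concern the first iteration at which the gradient is small. Thus it seems to be unknown whether the classical quasi-Newton trust region methods have the property (1.5).

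We find that, for the PSB formula of Powell (1970), the answer depends on the class of objective functions. When the level set and the radii are bounded and a sufficient decrease is demanded, the limit (1.5) holds for every analytic $F$, but it fails for some infinitely differentiable $F$. Failure occurs for the SR1 and BFGS formulae too.

The methods and assumptions are specified in Section 2, which includes a way of accepting any decrease without losing (1.5). The positive results are proved in Section 3. They also show that the PSB iterates converge to a single point if the stationary points of $F$ are nondegenerate and have different function values. The counter-example is constructed in Section 4. The sharpness of the growth condition and the remaining questions are discussed in Section 5.

The positive results employ the gradient inequality of Łojasiewicz (1963). Absil, Mahony and Andrews (2005) applied it to trust region methods under strong descent conditions, which are not available here. We use it instead to show that $F(x_k)$ approaches its limit faster than the matrices grow. In the counter-example, the iterates are chosen first and $F$ is fitted to them afterwards. This is the usual approach for line search methods, as in Dai (2002), Mascarenhas (2004) and Liu, Wang, Wen, Zhang and Yuan (2026). Our mechanism is different, because it depends on rejected trial steps.

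## 2. The methods and the objective functions

Norms are Euclidean unless stated otherwise. We assume that $F$ is continuously differentiable, that the set $\mathcal L=\{x:F(x)\le F(x_1)\}$ is bounded, and that $\nabla F$ has a Lipschitz constant $\Lambda>0$ on $\mathcal L$. We also assume $g_k\ne0$ for every $k$, since otherwise the calculation ends at a stationary point.

Let $\hat s_k$ be the Cauchy step, which minimizes $Q_k$ over the multiples of $g_k$ in the trust region. The trial step has to satisfy

$$\|s_k\|\le\Delta_k\qquad\text{and}\qquad Q_k(s_k)\le Q_k(\hat s_k).\tag{2.1}$$

We fix constants $0<\rho_*<1$ and $0<\alpha\le\beta<1<\gamma$, and we call an iteration *successful* if $\rho_k\ge\rho_*$. The new radius may be any number such that

$$\begin{aligned}\alpha\|\hat s_k\|&\le\Delta_{k+1}\le\beta\Delta_k&&\text{if }\rho_k<\rho_*,\\ \|\hat s_k\|&\le\Delta_{k+1}\le\gamma\Delta_k&&\text{if }\rho_k\ge\rho_*.\end{aligned}\tag{2.2}$$

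The new point is

$$x_{k+1}=\begin{cases}x_k+s_k&\text{if }\rho_k\ge\rho_*,\\ x_k\ \text{ or }\ x_k+s_k&\text{if }0<\rho_k<\rho_*,\\ x_k&\text{if }\rho_k\le0.\end{cases}\tag{2.3}$$

These methods belong to the range of Powell (2010), who also allows other choices of $x_{k+1}$ and resets of the radius to a constant.

Let $\hat\rho$ be a constant from $(0,\rho_*]$. We call an iteration *weak* if $x_{k+1}\ne x_k$ and $\rho_k<\hat\rho$. Our last condition on the method is

$$\delta_k=\sup\{\Delta_j: j\ge k,\ \text{iteration } j\text{ is weak}\}\to0\quad\text{as }k\to\infty,\tag{2.4}$$

the supremum of the empty set being zero. A method that demands the sufficient decrease $\rho_k\ge\hat\rho$ has no weak iterations.

Condition (2.4) can also be achieved when every decrease is accepted, so that $F(x_k)$ is always the least calculated value, as Powell (2010) prefers. It suffices to impose a ceiling $\Delta_k\le D_k$, where $D_{k+1}=\beta D_k$ on weak iterations and $D_{k+1}=D_k$ otherwise. The ceiling is compatible with (2.2), because weak iterations are unsuccessful and $\Delta_{k+1}=\Delta_k$ is allowed on successful ones.

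We write

$$N_k=\Lambda+\max_{j\le k}\|B_j\|,\qquad F_*=\lim_{k\to\infty}F(x_k),\qquad d_k=F(x_k)-F_*.\tag{2.5}$$

The following facts are expressions (2.4) and (2.6) and Lemma 1 of Powell (2010), weakened slightly by the use of $N_k$:

$$\|\hat s_k\|\ge\min[\Delta_k,\|g_k\|/N_k],\tag{2.6}$$

$$F(x_k)-Q_k(s_k)\ge\tfrac12\|g_k\|\min[\Delta_k,\|g_k\|/N_k],\tag{2.7}$$

$$\rho_k<\rho_*\ \Longrightarrow\ \Delta_k>(1-\rho_*)\|g_k\|/N_k.\tag{2.8}$$

We also use the theorem of that paper, which gives (1.4) when $N_k=O(k)$. In this case the iterates move infinitely often, so every $d_k$ is positive.

The extra property of $F$ that we require is the following *gradient inequality*. There exist $\bar d>0$ and a positive nondecreasing function $\omega$ on $(0,\bar d]$, with $\omega(t)/t\to\infty$ as $t\to0$, such that

$$\|\nabla F(x)\|\ge\omega(F(x)-F_*)\qquad\text{if }x\in\mathcal L\text{ and }0<F(x)-F_*\le\bar d.\tag{2.9}$$

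By compactness, it is enough to have such an inequality near each point of $\mathcal L$ at which $F=F_*$. Hence it holds in the following cases, whatever the value of $F_*$.

- If $F$ is real analytic, one may take $\omega(t)=c_0t^\theta$ for some $c_0>0$ and $\frac12\le\theta<1$ (Łojasiewicz, 1963).
- If $F$ is twice continuously differentiable and $\nabla^2F$ is nonsingular at the stationary points in $\mathcal L$, Taylor expansions give $\omega(t)=c_0t^{1/2}$.
- If $F$ is semialgebraic, or is definable in an o-minimal structure, one may take $\omega=1/\Phi'$, where $\Phi$ is continuous, increasing and concave with $\Phi(0)=0$ (Kurdyka, 1998; Attouch, Bolte, Redont and Soubeyran, 2010). Then $t/\omega(t)\le\Phi(t)\to0$.

Finally, we consider the PSB formula. With $\Pi_k=I-s_ks_k^T/\|s_k\|^2$, it is

$$B_{k+1}=\Pi_kB_k\Pi_k+G_k,\qquad G_k=\frac{t_ks_k^T+s_kt_k^T}{\|s_k\|^2}-t_k^Ts_k\frac{s_ks_k^T}{\|s_k\|^4}.\tag{2.10}$$

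Powell (2010) derives linear growth from (2.10) by the triangle inequality. We need the better bound that comes from the classical projection property of the formula. Since $\Pi_kG_k\Pi_k=0$, the two terms of $B_{k+1}$ are orthogonal in the Frobenius inner product. Moreover, $\|G_k\|_F^2=2\|t_k\|^2/\|s_k\|^2-(t_k^Ts_k)^2/\|s_k\|^4$. Therefore

$$\|B_{k+1}\|_F^2\le\|B_k\|_F^2+2\|t_k\|^2/\|s_k\|^2,\tag{2.11}$$

which gives $\|B_k\|=O(\sqrt k)$ whenever the ratios $\|t_k\|/\|s_k\|$ are bounded.

## 3. The proof of convergence

The three lemmas of this section assume the conditions of Section 2 and $N_k=O(k)$. The first is a standard lower bound on the radius. The second bounds every gradient in terms of the products $N_jd_j$. It is a quantitative relative of the criterion of Toint (1988), extended to allow weak iterations. The third provides a rate at which $d_k$ tends to zero. We put $c=\alpha(1-\rho_*)$, so $0<c<1$.

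**Lemma 1** If $i\le k$ and $\|g_j\|\ge\varepsilon$ for $i\le j<k$, then $\Delta_k\ge\min[\Delta_i,\,c\varepsilon/N_k]$.

**Proof** Let $i\le j<k$. If iteration $j$ is unsuccessful, then (2.2), (2.6) and (2.8) give $\Delta_{j+1}\ge c\varepsilon/N_j$. If it is successful, then (2.2) and (2.6) give $\Delta_{j+1}\ge\min[\Delta_j,\varepsilon/N_j]$. The result follows by induction, because $N_j$ is nondecreasing. ⋈

**Lemma 2** Let $E_k=\sup_{j\ge k}N_jd_j$. Then every iteration satisfies

$$\|g_k\|\le2\max\left[\Big(\frac{2E_k}{\hat\rho\,c}\Big)^{1/2},\ \frac{\Lambda\,\delta_k}{(1-c)(1-\beta)}\right].\tag{3.1}$$

**Proof** Put $\varepsilon=\frac12\|g_k\|$. We may assume $E_k<\frac12\hat\rho c\varepsilon^2$, since otherwise (3.1) is immediate. By (1.4), there is a least integer $l>k$ with $\|g_l\|<\varepsilon$.

Call iteration $j$ *productive* if $x_{j+1}\ne x_j$ and $\rho_j\ge\hat\rho$. Every successful iteration is productive. If $j$ is productive and $k\le j<l$, then (2.7) implies

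$$\tfrac12\hat\rho\,\varepsilon\min[\Delta_j,\varepsilon/N_j]\le d_j-d_{j+1}\le E_k/N_j<\tfrac12\hat\rho\,c\,\varepsilon^2/N_j.$$

Hence these iterations have the properties

$$\Delta_j<c\varepsilon/N_j\qquad\text{and}\qquad d_j-d_{j+1}\ge\tfrac12\hat\rho\,\varepsilon\Delta_j.\tag{3.2}$$

Let $i$ be the first unsuccessful iteration in $[k,l)$, with $i=l$ if there is none. By summing the second part of (3.2) over $k\le j<i$, and by using $\Lambda d_k\le E_k$, we find

$$\|x_i-x_k\|\le2d_k/(\hat\rho\,\varepsilon)<c\varepsilon/\Lambda.\tag{3.3}$$

Suppose that $i<l$. Then (2.8) gives $\Delta_i>c\varepsilon/N_i$, so Lemma 1 gives $\Delta_j\ge c\varepsilon/N_j$ for $i\le j<l$. By (3.2), none of these iterations is productive. Thus each of them multiplies the radius by at most $\beta$, and only the weak ones change the variables. Summing from the first weak one, if any, we obtain

$$\|x_l-x_i\|\le\delta_k/(1-\beta),\tag{3.4}$$

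which is also true when $i=l$. The Lipschitz condition now provides

$$\varepsilon<\|g_k-g_l\|\le c\varepsilon+\Lambda\delta_k/(1-\beta),$$

and (3.1) follows. ⋈

**Lemma 3** Let $\Psi(t)=\int_t^{\bar d}\omega(\tau)^{-2}d\tau$. There is a constant $\kappa>0$ such that every sufficiently large $k$ satisfies

$$d_k\le\beta^{k/2}\qquad\text{or}\qquad\Psi(d_k)\ge\kappa\,k/N_k.\tag{3.5}$$

**Proof** Choose $k_0$ so that $d_{k_0}\le\bar d$ and $\omega(t)\ge t$ for $0<t\le d_{k_0}$. Write $\omega_j=\omega(d_j)$ for $j\ge k_0$. These numbers are nonincreasing, so (2.9) gives $\|g_i\|\ge\omega_j$ for $k_0\le i\le j$. Hence Lemma 1 yields

$$\Delta_j\ge c'\omega_j/N_j,\qquad j\ge k_0,\tag{3.6}$$

where $c'=\min[c,\ \Lambda\Delta_{k_0}/\omega(\bar d)]$. On a successful iteration $j\ge k_0$, it follows from (2.7) and the monotonicity of $\omega$ that

$$\Psi(d_{j+1})-\Psi(d_j)\ge(d_j-d_{j+1})/\omega_j^2\ge\tfrac12\rho_*c'/N_j.$$

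The other iterations do not reduce $\Psi(d_j)$. Therefore, if $q$ is the number of successful iterations in $[k_0,k)$, we have

$$\Psi(d_k)\ge\tfrac12\rho_*c'q/N_k.\tag{3.7}$$

Now suppose that $d_k>\beta^{k/2}$. Then (3.6) and (2.2) give

$$c'\beta^{k/2}/N_k\le\Delta_k\le\Delta_{k_0}\beta^{k-k_0}(\gamma/\beta)^q.$$

Since $N_k=O(k)$, taking logarithms shows that $q\log(\gamma/\beta)\ge\frac14k\log(1/\beta)$ when $k$ is sufficiently large. Substitution in (3.7) completes the proof. ⋈

**Theorem 1** Let the method satisfy (2.1)–(2.4), and let $F$ satisfy the assumptions of Section 2, including (2.9). Then $g_k\to0$ in each of the following cases:

(a) $\|B_k\|=O(\sqrt k)$;

(b) $\omega(t)=c_0t^\theta$ with $\frac12<\theta<1$, and $\|B_k\|=o(k^{1/(2\theta)})$.

Further, if $\|B_k\|=O(\sqrt k)$, if $\omega(t)=c_0t^\theta$, and if only finitely many iterations are weak, then

$$\|g_k\|=\begin{cases}O\big(k^{-(1-\theta)/(4\theta-2)}\big)&\text{if }\frac12<\theta<1,\\ O\big(e^{-\nu\sqrt k}\big)\ \text{ for some }\nu>0&\text{if }\theta=\frac12.\end{cases}\tag{3.8}$$

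**Proof** In both cases $N_k$ satisfies the same growth condition as $\|B_k\|$, so the lemmas apply. By Lemma 2 and (2.4), it is sufficient to prove $N_kd_k\to0$. This product is geometrically small when the first alternative of (3.5) holds, so we consider the integers $k$ that satisfy the second one.

In case (a) there is a constant $C$ with $N_k\le Ck/N_k$, which gives

$$N_kd_k\le(C/\kappa)\,d_k\Psi(d_k).\tag{3.9}$$

For any $A>0$, there is $\tau_A>0$ such that $\omega(\tau)\ge A\tau$ on $(0,\tau_A]$. Thus $t\Psi(t)\le A^{-2}+t\Psi(\tau_A)$ for $t\le\tau_A$. It follows that $t\Psi(t)\to0$ as $t\to0$, so the right hand side of (3.9) tends to zero.

If $\omega(t)=c_0t^\theta$ with $\theta>\frac12$, then $\Psi(t)=O(t^{1-2\theta})$, and (3.5) implies

$$N_kd_k=O\big((N_k^{2\theta}/k)^{1/(2\theta-1)}\big).\tag{3.10}$$

This settles case (b).

For the rates, we have $\delta_k=0$ for large $k$, so Lemma 2 gives $\|g_k\|=O(\sqrt{E_k})$. The first line of (3.8) follows from (3.10) with $N_k=O(\sqrt k)$. If $\theta=\frac12$, then $\Psi(t)=c_0^{-2}\log(\bar d/t)$. In this case (3.5) bounds $\log(\bar d/d_k)$ below by a positive multiple of $\sqrt k$, which gives the second line. ⋈

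The next theorem makes no assumption on the size or the definiteness of the matrices.

**Theorem 2** Let $F$ be twice continuously differentiable, and let $\mathcal L$ be bounded. Let the method satisfy (2.1)–(2.4) with bounded radii. Let $B_1$ be any symmetric matrix, and let each $B_{k+1}$ be either $B_k$ or the PSB matrix (2.10).

(a) If $F$ is real analytic, or is definable in an o-minimal structure, then $g_k\to0$, so every limit point of the iterates is stationary.

(b) If the stationary points of $F$ in $\mathcal L$ have nonsingular second derivative matrices and distinct function values, then $x_k$ converges to one of them, $x_*$ say. If also only finitely many iterations are weak, then $\|x_k-x_*\|=O(e^{-\nu\sqrt k})$ for some $\nu>0$.

**Proof** The set $\mathcal L$ and all the trial points lie in a fixed ball, on which $\nabla F$ is Lipschitz continuous. Thus (2.11) gives $\|B_k\|=O(\sqrt k)$. Inequality (2.9) holds in both cases, so Theorem 1(a) gives $g_k\to0$.

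In case (b), every limit point is stationary and has the function value $F_*$. There is only one such point, so the bounded sequence $x_k$ converges to it. Nonsingularity gives $\|x_k-x_*\|=O(\|g_k\|)$, and the last assertion follows from (3.8) with $\theta=\frac12$. ⋈

## 4. The counter-example

We now fix a particular method, which follows Algorithm 6.2 of Nocedal and Wright (2006). The step $s_k$ is a global minimizer of (1.1). It is accepted if and only if $\rho_k\ge\hat\rho$, where $0<\hat\rho\le0.1$. The radius is revised by the rule

$$\Delta_{k+1}=\begin{cases}2\Delta_k&\text{if }\rho_k>0.75\text{ and }\|s_k\|>0.8\Delta_k,\\ \frac12\Delta_k&\text{if }\rho_k<0.1,\\ \Delta_k&\text{otherwise.}\end{cases}\tag{4.1}$$

Conditions (2.1)–(2.4) hold with $\rho_*=0.1$. The radii are bounded when $\mathcal L$ is bounded, because each increase follows a step of length at least $0.8\Delta_k$ between two points of $\mathcal L$.

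One of three updates is used throughout, whether or not the step is accepted. The first is the PSB formula (2.10). Omitting the subscript $k$ and writing $r=t-Bs$, the others are the safeguarded SR1 and BFGS formulae

$$B_{k+1}=B+\frac{rr^T}{r^Ts}\qquad\text{if }r\ne0\text{ and }|r^Ts|\ge c_1\|r\|\|s\|,\tag{4.2}$$

$$B_{k+1}=B-\frac{Bss^TB}{s^TBs}+\frac{tt^T}{t^Ts}\qquad\text{if }t^Ts>c_2\|t\|\|s\|.\tag{4.3}$$

Both set $B_{k+1}=B$ when their test fails. The constants may have any values with $0<c_1\le\frac12$ and $0\le c_2\le\frac12$.

We recall that BFGS preserves positive definiteness. We also recall that a feasible $s$ is the unique minimizer of (1.1) if $(B+\lambda I)s=-g$, where $\lambda\ge0$, $\lambda(\Delta-\|s\|)=0$, and $B+\lambda I$ is positive definite. Such a multiplier $\lambda$ always exists when $B$ is positive definite.

Points of the plane are written as $p=(\xi,y)$, and $y$ is called the height. The plan is that the iterates move almost vertically in regions where $F$ is nearly constant. Some trial steps hit one of two walls and are rejected. They cause no decrease in $F$, but they increase the curvature of the model in the $\xi$ direction. When this curvature is huge, the method can visit a point whose gradient is close to $(1,0)$, and can leave it with hardly any reduction in $F$. We specify $F$ piece by piece as the iterations proceed, and the pieces are joined in the proof of Theorem 3.

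We say that there is an *arrival* at $P$ when the following conditions hold.

- A trial step ends at the new point $P$, and $F(P)$ has been chosen so that the step is accepted and the next radius is one.
- The gradient $\nabla F(P)$ has not been chosen yet.
- The next matrix tends to a positive definite limit $B^\circ$ as $\nabla F(P)\to0$.

The *state* of the arrival is $(P,M,\phi)$, where $M$ is the greatest eigenvalue of $B^\circ$, and where

$$v=(\cos\phi,-\sin\phi)\qquad\text{and}\qquad w=(\sin\phi,\cos\phi)$$

are eigenvectors of $B^\circ$, with $B^\circ v=Mv$. After each arrival we pick $L\ne0$ and $\sigma>0$, and in a neighbourhood of $P$ we let $F$ be the quadratic

$$q_P(p)=F(P)-\sigma L\,w^T(p-P)+\tfrac12\sigma\|p-P\|^2.\tag{4.4}$$

The limits in Lemmas 4 and 5 are for $\sigma\to0$, with the arrival, the neighbourhood and $L$ fixed.

**Lemma 4** Let $x_k=P+O(\sigma)$, let $\Delta_k$ be $\frac12$ or $1$, and let $B_k$ tend to a positive definite matrix $\tilde B$. Let $u$ be the unit vector in the direction of $L\tilde B^{-1}w$, and put $\ell=Lw^Tu>0$. Assume $|w^Tu|>\frac12$ and $\ell\ne\Delta_k$. Then the following statements hold for small $\sigma$.

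(i) The step $s_k$ is $O(\sigma)$, it satisfies $\rho_k\to2$, and $\Delta_{k+1}=\Delta_k$. The least eigenvalue of $B_{k+1}$ is $\sigma$, and $B_{k+1}$ tends to

$$(I-uu^T)\tilde B(I-uu^T)\ \ \text{(PSB)}\qquad\text{or}\qquad\tilde B-\frac{ww^T}{w^T\tilde B^{-1}w}\ \ \text{(SR1, BFGS)}.\tag{4.5}$$

(ii) The step $s_{k+1}$ tends to $\min[\ell,\Delta_k]\,u$. It reaches the trust region boundary if and only if $\ell>\Delta_k$, and $B_{k+1}s_{k+1}=O(\sigma)$.

(iii) If $\sigma$ is held fixed and $\nabla F(x_{k+1}+s_{k+1})\to0$, then $B_{k+2}$ tends to a positive definite matrix that differs from $B_{k+1}$ by $O(\sigma)$.

**Proof** We have $g_k=-\sigma Lw+O(\sigma^2)$. Therefore $s_k=-B_k^{-1}g_k$ is $O(\sigma)$, its direction tends to $u$, and $t_k=\sigma s_k$. The predicted reduction $-\frac12g_k^Ts_k$ is of exact order $\sigma^2$, and the actual reduction is $-g_k^Ts_k-\frac12\sigma\|s_k\|^2$. Thus $\rho_k\to2$, and (4.1) leaves the radius unchanged.

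The BFGS test holds because $t_k=\sigma s_k$. The SR1 test holds because $r/\sigma\to-Lw$ and $|w^Tu|>\frac12$. Substitution in the three formulae gives the limits (4.5), each of which is positive semidefinite of rank one. By (1.3), $s_k$ is an eigenvector of $B_{k+1}$ with eigenvalue $\sigma$, and the other eigenvalue has a positive limit. This proves (i).

We also have $g_{k+1}=-\sigma Lw+O(\sigma^2)$. Hence the component of $s_{k+1}=-(B_{k+1}+\lambda I)^{-1}g_{k+1}$ along $s_k$ is $\sigma(\ell+o(1))/(\sigma+\lambda)$, and the orthogonal component is $O(\sigma)$. If $\ell<\Delta_k$, then $\lambda=0$. If $\ell>\Delta_k$, then $\lambda$ is positive and is $O(\sigma)$. Statement (ii) follows.

For (iii), write $B=B_{k+1}$ and $s=s_{k+1}$. As the new gradient tends to zero, $t\to-g_{k+1}=(B+\lambda I)s$ and $r\to\lambda s$.

If $\lambda=0$, then $B_{k+2}\to B$ whatever the outcome of the tests. Indeed, the PSB and BFGS formulae are continuous at $t=Bs$, and the norm of an SR1 correction is at most $\|r\|/(c_1\|s\|)$.

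If $\lambda>0$, then PSB and SR1 have the limit $B+\lambda ss^T/\|s\|^2$. The BFGS test holds strictly, since the cosine of the angle between $-g_{k+1}$ and $s$ is $|w^Tu|+o(1)$. Both BFGS corrections are $O(\sigma)$, because $Bs$ and the limiting $t$ are $O(\sigma)$, while $t^Ts\ge s^TBs\ge\sigma\|s\|^2$. ⋈

The calculation is assembled from three kinds of move, each of which leads from one arrival to the next. Two of them are given by the following lemma.

**Lemma 5** Let an arrival have the state $(P,M,\phi)$.

(a) *Flight.* If $0<|L|<0.8$, then two iterations lead to an arrival whose state tends to $(P+Lw,M,\phi)$.

(b) *Bounce.* Let $L=\pm2$, $M\ge200$ and $|\phi|\le0.01$. Suppose that, near $P\pm w$, the function $F$ exceeds $F(P)$ and has the constant gradient $h=(1,\pm1)$. Then four iterations lead to an arrival whose state tends to

$$(P\pm\tfrac12w^+,\ M^+,\ \phi\mp\zeta),\qquad w^+=(\sin(\phi\mp\zeta),\cos(\phi\mp\zeta)).\tag{4.6}$$

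For each sign, $M^+$ and $\zeta$ are continuous functions of $(M,\phi)$ only, and they satisfy

$$M+\frac1{2M}\le M^+\le M+2,\qquad\frac1{2M}\le\zeta\le\frac2M.\tag{4.7}$$

In both moves the total reduction in $F$ tends to zero.

**Proof** We apply Lemma 4 with $\tilde B=B^\circ$ and $\Delta_k=1$. Then $u=\operatorname{sign}(L)\,w$, $\ell=|L|$, and both matrices (4.5) are $Mvv^T$.

In case (a) the second step tends to $Lw$. We choose $F$ at its end so that the ratio (1.2) is one. The radius remains one, and Lemma 4(iii) provides the required arrival.

In case (b) the second step has length one and tends to $u$. Its ratio is negative, so it is rejected and the radius becomes $\frac12$. On this iteration both $t$ and $r$ tend to $h$. The numbers $a=h^Tv$ and $b=h^Tu$ are in $[0.98,1.02]$, so the SR1 and BFGS tests hold. The term that BFGS subtracts is $O(\sigma)$, by Lemma 4. Therefore, in the basis $(v,u)$, the new matrix tends to the positive definite matrix

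$$\tilde B=\begin{pmatrix}M'&a\\a&b\end{pmatrix},\qquad M'=\begin{cases}M&\text{(PSB)},\\ M+a^2/b&\text{(SR1, BFGS)}.\end{cases}$$

We apply Lemma 4 again, with this $\tilde B$ and the radius $\frac12$. The new unit vector has the direction of $M'u-av$, so it is $\pm w^+$ with $\zeta=\arctan(a/M')$. The new value of $\ell$ is $2\cos\zeta>\frac12$. Hence the fourth step is on the boundary and tends to $\pm\frac12w^+$. We give it the ratio one, which restores the radius to one, and Lemma 4(iii) provides an arrival. The nonzero eigenvalue of (4.5) is

$$M^+=M+\frac{a^2(M+b)}{M^2+a^2}\ \ \text{(PSB)},\qquad M^+=M'+\frac{a^2}{M'}\ \ \text{(SR1, BFGS)}.$$

The bounds (4.7) follow from the ranges of $a$ and $b$. Every accepted step in either move reduces $F$ by $O(\sigma)$. ⋈

The third move passes through a point where the gradient is not small.

**Lemma 6** *Excursion.* For every sufficiently small $\eta>0$, there is a number $M(\eta)$ with the following property. Let an arrival have $M\ge M(\eta)$, let $0.2\le L\le0.3$, and let $\sigma$ be sufficiently small. Perform the two steps of a flight, but at their end point $Z$ prescribe the gradient

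$$\nabla F(Z)=v-\eta w.\tag{4.8}$$

Give the next step $s$ the ratio $\frac12$. Then $\|s-w\|\le\eta$ and $F(Z)-F(Z+s)\le2\eta$. Further, there is an arrival at $Z+s$ whose state satisfies

$$M_{\rm new}\ge1/(2\eta),\qquad|\phi_{\rm new}-\phi|\le2\eta.\tag{4.9}$$

**Proof** On the step that reaches $Z$, both $t$ and $r$ tend to $v-\eta w$ as $\sigma\to0$, and the step tends to $Lw$. The BFGS update is skipped because the scalar product of $t$ with the step is negative. The SR1 update is skipped if $\eta<c_1$. In these two cases the matrix $B$ at $Z$ is positive definite. For all three formulae, its limit in the basis $(v,w)$ is

$$\hat B=\begin{pmatrix}M&a\\a&-a\eta\end{pmatrix},\qquad a=\begin{cases}1/L&\text{(PSB)},\\0&\text{(SR1, BFGS)}.\end{cases}$$

We solve the subproblem at $Z$ for the matrix $\hat B$. With $\mu=\lambda-a\eta$, the equation $(\hat B+\lambda I)s=-v+\eta w$ has the solution

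$$s=\frac{-\lambda v+\{a+(M+\lambda)\eta\}\,w}{(M+\lambda)\mu-a^2}.\tag{4.10}$$

If $\frac12\eta\le\mu\le2\eta$ and $M$ is large, then $\hat B+\lambda I$ is positive definite and $s=(\eta/\mu)w+O(1/M)$. Here and below, the implied constants depend only on $\eta$. Therefore $\|s\|=1$ occurs for some $\mu=\eta+O(1/M)$, and the unique solution of the subproblem satisfies

$$s=w+O(1/M),\qquad v^Ts\ne0,\qquad\lambda=(1+a)\eta+O(1/M)>0.\tag{4.11}$$

Its predicted reduction is $(1+\frac12a)\eta+O(1/M)$, which is less than $4\eta$ for large $M$. The solution and its multiplier are continuous with respect to the matrix at $\hat B$. Hence the assertions on $s$ and on $F(Z)-F(Z+s)$ hold if $M$ is large and then $\sigma$ is small. The ratio $\frac12$ leaves the radius equal to one.

Now let $\nabla F(Z+s)\to0$, so that $r\to\lambda s$ and $t\to-v+\eta w$.

For PSB and SR1 the limiting matrix is $B^\circ=B+\lambda ss^T$. As $\sigma\to0$, its diagonal elements tend to $M+O(1)$ and $\eta+O(1/M)$, and its off-diagonal element tends to a number that is $O(1)$. Thus it is positive definite and satisfies (4.9), if $M$ is large and $\sigma$ is small.

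For BFGS, the product $t^Ts$ tends to $\eta+O(1/M)>0$. If $c_2>0$ and $\eta<\frac12c_2$, the update is skipped, and $B^\circ=B$ tends to $Mvv^T$. If $c_2=0$, the update is applied, so $B^\circ$ is positive definite. In this case $B-Bss^TB/s^TBs\to0$ as $\sigma\to0$, because $B\to Mvv^T$ and the limit of $v^Ts$ is nonzero. Hence $B^\circ$ has the same limit as $tt^T/t^Ts$. The nonzero eigenvalue of that limit is $(1+\eta^2)/(\eta+O(1/M))$, and its eigenvector makes the angle $\arctan\eta$ with $v$. So (4.9) holds in every case. ⋈

**Theorem 3** Let the method of this section employ any one of the three updates. There exist a function $F\in C^\infty(\mathcal R^2)$, equal to a positive multiple of $\|x\|^2$ outside a bounded set, and a point $x_1$, with the following properties. The iterates generated from $x_1$, $B_1=I$ and $\Delta_1=1$ have a limit point at which $\nabla F$ is nonzero. The matrices $B_k$ are unbounded, and every $\rho_k$ is either negative or at least $\frac12$.

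**Proof** The calculation is divided into stages $j=J,J+1,\ldots$, where $J$ is large. We put $\eta_j=2^{-j^2}$. The constants in the terms $O(\eta_j)$ below are independent of $j$ and $J$. The walls are the rectangles $|\xi|\le1$, $|y\mp1|\le0.1$, on which $F$ will be $\xi+|y|$. We check later that the values of $F$ at the iterates are lower than those at the rejected points.

Stage $j$ begins at an arrival whose state satisfies

$$|y(P)-\tfrac54-2^{-j}|\le3\eta_j,\qquad M\ge1/(2\eta_j),\qquad|\phi|\le3\eta_j.\tag{4.12}$$

For the first stage we take $x_1=(0,\frac54+2^{-J})$ and $B_1=\eta_J^{-1}I$, which we treat as an arrival with $B^\circ=B_1$ and $\phi=0$.

*The plan of a stage.* We first plan the moves by using the limiting states of Lemma 5. Two flights, with $L=-\frac12$ and $L=-\frac34$, lead to a state $(P_0,M_0,\phi_0)$ whose height is $2^{-j}+O(\eta_j)$.

From $(P_i,M_i,\phi_i)$ we make a bounce, taking the upper sign if $\phi_i\ge0$ and the lower sign otherwise. It ends at $R_i=P_i\pm\frac12w_{i+1}$. It is followed by a flight with $L=\mp\frac12+\tau_i$, which ends at $P_{i+1}=P_i+\tau_iw_{i+1}$. The sequences $M_i$ and $\phi_i$ do not depend on the small numbers $\tau_i$.

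By (4.7), $M_i\to\infty$ and $M_i\le M_0+2i$. Hence the angles $\zeta_i$ tend to zero and have an infinite sum. Moreover,

$$|\phi_{i+1}|=\big|\,|\phi_i|-\zeta_i\big|\le\max[\,|\phi_i|-\zeta_i,\ \zeta_i\,].$$

It follows that $|\phi_i|\le4\eta_j$ for every $i$, and that $\phi_i\to0$. We stop at an index $i_*$ such that $M_{i_*}>M(\eta_{j+1})$ and $|\phi_{i_*}|<\eta_{j+1}$. The stage ends with an excursion that has $\eta=\eta_{j+1}$. Its parameter $L\in[0.2,0.3]$ is chosen so that $P_{i_*}+Lw_{i_*}$ has the height $\frac14+2^{-j-1}$.

We choose the numbers $\tau_i$ in turn, with $\sum|\tau_i|\le\eta_j$, so that the planned starting points of the moves of the stage are all different. This is possible because only finitely many values of $\tau_i$ make $P_{i+1}$ or $R_{i+1}$ coincide with an earlier point. Let $\varrho_j\in(0,\eta_j]$ be such that these points are more than $6\varrho_j$ apart.

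*The actual stage.* We make the planned moves with the planned values of $L$. The function (4.4) is used on the disc of radius $\varrho_j$ about the actual starting point of each move.

There are finitely many moves, and the limiting maps of Lemma 5 are continuous. By working backwards, we can assign a tolerance to each planned state, such that the limiting map takes every state within that tolerance to within half of the next tolerance. These tolerances can be as small as we wish. Then, working forwards, we pick each $\sigma$ so small that the next tolerance is met. Thus we achieve the following conditions.

1. Each move starts within distance $\varrho_j$ of its planned position, and its short steps stay in the interior of its disc. Hence the discs of radius $2\varrho_j$ about the starting points are disjoint.
2. The excursion starts with $M\ge M(\eta_{j+1})$ and $|\phi|\le\eta_{j+1}$. Its point $Z$, which we call $Z_{j+1}$, has a height within $\eta_{j+1}$ of $\frac14+2^{-j-1}$.
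3. Let $f_j$ be the value of $F$ at the beginning of the stage. Then $f_j-F(Z_{j+1})\le\eta_j$. Further, for every starting point $P$, the function
$$\psi\big((p-P)/\varrho_j\big)\,\big(q_P(p)-f_j\big)\tag{4.13}$$
and its derivatives of order at most $j$ are bounded by $\eta_j$.

Here $\psi$ is a fixed $C^\infty$ function that is one for $\|p\|\le1$ and zero for $\|p\|\ge2$. Condition 3 can be met because $\varrho_j$ is fixed before the numbers $\sigma$ are chosen, and because each reduction in $F$ before $Z_{j+1}$ tends to zero with its own $\sigma$.

Condition 2 and Lemma 6 show that the next arrival satisfies (4.12) for $j+1$. Therefore all the stages are defined by induction.

*The objective function.* So far only differences between the values of $F$ at the iterates have been specified. The reduction during stage $j$ is $O(\eta_j)$, so we may fix the additive constant by the condition $F(x_k)\to0$. Then $f_j$ and $F(Z_j)$ are $O(\eta_j)$.

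All the angles in stage $j$ are $O(\eta_j)$, and $\sum|\tau_i|\le\eta_j$. Hence the first component of every point used in stage $j$, including $Z_{j+1}$, differs from that at the beginning of the stage by $O(\eta_j)$. Together with Lemma 6, this shows that the first components have a limit $\xi_*=O(\eta_J)$, and that

$$Z_j=(\xi_*,\ \tfrac14+2^{-j})+O(\eta_j),\qquad\nabla F(Z_j)=(1,0)+O(\eta_j),\qquad j>J.\tag{4.14}$$

The discs of stage $j$ lie at heights $Y+2^{-j}+O(\eta_j)$, where $Y\in\mathcal Y=\{-\frac12,0,\frac12,\frac34,\frac54\}$. The rejected trial points have heights $\pm1+2^{-j}+O(\eta_j)$. For large $J$ they are inside the walls, and $\xi+|y|>\frac12>F(x_1)$ holds there, as Lemma 5 requires.

Let $F_0$ be a $C^\infty$ function that equals $\|p\|^2$ outside a bounded set, and that takes the following forms on the eight disjoint rectangles $|\xi|\le1$, $|y-Y|\le0.1$:

$$F_0=0\ \ (Y\in\mathcal Y),\qquad F_0=\xi+|y|\ \ (Y=\pm1),\qquad F_0=\xi-\xi_*\ \ (Y=\tfrac14).$$

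Let $\chi_j$ be a $C^\infty$ function that is one on the five rectangles $|\xi|\le\frac14$, $|y-Y-2^{-j}|\le2^{-j-3}$, $Y\in\mathcal Y$, and that is zero outside the concentric rectangles of twice the size. By scaling a fixed function, we make its $m$-th derivatives $O(2^{jm})$.

Let $F_j$ be the sum of $f_j\chi_j$, of all the functions (4.13) of stage $j$, and, if $j>J$, of the term

$$\psi\big(2^{j+3}(p-Z_j)\big)\,\big\{F(Z_j)+\nabla F(Z_j)^T(p-Z_j)-(\xi-\xi_*)\big\}.\tag{4.15}$$

In (4.15), $F(Z_j)$ and $\nabla F(Z_j)$ denote the prescribed data. By (4.14), the affine function in braces has coefficients that are $O(\eta_j)$. Thus, for each fixed $m$, the derivatives of $F_j$ of order at most $m$ are $O(2^{jm-j^2})$ as $j\to\infty$. It follows that

$$F=F_0+\sum_{j\ge J}F_j$$

is infinitely differentiable, and it equals $\|p\|^2$ outside a bounded set.

For large $J$, the supports of the functions $F_j$ are disjoint and avoid the walls. Therefore $F$ agrees with $q_P$ on each disc, with the prescribed value and gradient at each $Z_j$, and with $\xi+|y|$ on the walls. Every subproblem that occurs has a unique solution. Hence the method, when applied to $F$, generates the iterations that have been described.

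By (4.14), the iterates $Z_j$ converge to $(\xi_*,\frac14)$, where the gradient is $(1,0)$. The matrices are unbounded, because the PSB, SR1 or BFGS matrix at $Z_j$ is as close as we wish to the matrix $\hat B$ of Lemma 6, and we may take $M(\eta)\ge1/\eta$. Every ratio (1.2) is negative, or is $\frac12$ or $1$, or is close to $2$. Finally, multiplying $F$ and $B_1$ by $\eta_J$ preserves the iterates and gives $B_1=I$. ⋈

## 5. Discussion

The growth conditions of Theorem 1 are sharp, even when every step is the unconstrained minimizer of a strictly convex model. To see this, let $m$ be a positive integer, and consider the polynomial

$$F(\xi,y,z)=\xi^2+\xi y+y^2(y-1)^2+z^{2m}=(\xi+\tfrac12y)^2+y^2(y-\tfrac12)(y-\tfrac32)+z^{2m}.\tag{5.1}$$

Its level sets are bounded, and the origin is its only stationary point with $F=0$. Near the origin, $F$ is comparable to $\xi^2+y^2+z^{2m}$, and $\|\nabla F\|$ is comparable to $|\xi|+|y|+|z|^{2m-1}$. Thus (2.9) holds for $F_*=0$ with the exponent $\theta=1-1/(2m)$.

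Let $\mathcal K=\{4,16,64,\ldots\}$ and $n_1=1$. For $k\in\mathcal K$ we put $y_k=1$ and $n_{k+1}=2n_k$. For the other $k$ we put $y_k=0$ and $n_{k+1}=n_k+1$. Induction gives $n_k\le\frac32k$ on $\mathcal K$, and hence $k\le n_k\le4k$ for every $k$. We define

$$z_k=n_k^{-1/(4m-2)},\qquad x_k=(0,y_k,z_k),\qquad s_k=x_{k+1}-x_k.$$

Then $F(x_k)=z_k^{2m}$ and $g_k=(y_k,0,2mz_k^{2m-1})$, so $\pi_k=-g_k^Ts_k=2mz_k^{2m-1}(z_k-z_{k+1})$ is positive. The matrix

$$B_k=g_kg_k^T/\pi_k+I-s_ks_k^T/\|s_k\|^2\tag{5.2}$$

is positive definite and satisfies $B_ks_k=-g_k$. The predicted reduction is $\frac12\pi_k$, and the convexity of $z^{2m}$ gives

$$\rho_k\ge2(z_{k+1}/z_k)^{2m-1}=2(n_k/n_{k+1})^{1/2}\ge\sqrt2.$$

Since $\|s_k\|\le\sqrt2$, the rule (4.1) generates these iterates with $\Delta_k=2$ throughout.

For $k\notin\mathcal K$, the number $\|g_k\|^2/\pi_k$ is of order $n_kz_k^{2m-2}$, and for $k\in\mathcal K$ it is of order $z_k^{-2m}$. Both expressions equal $n_k^{m/(2m-1)}$. Hence

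$$\|B_k\|=O(k^{m/(2m-1)})=O(k^{1/(2\theta)}),$$

although the iterates have the nonstationary limit point $(0,1,0)$.

It follows that "$o$" cannot be replaced by "$O$" in Theorem 1(b). Because $m/(2m-1)\to\frac12$, no exponent greater than $\frac12$ is valid in Theorem 1(a), even for polynomials. The bound (2.11) therefore gives the PSB formula exactly the largest power of $k$ that serves for all analytic functions. The case $m=1$ shows that linear growth can destroy (1.5) when all the stationary points are nondegenerate.

Theorem 1 also suggests a safeguard for other formulae. If an update is suppressed whenever it would make $\|B_{k+1}\|$ exceed a fixed large multiple of $\sqrt{k+1}$, then any method of Section 2 achieves (1.5) on analytic functions with bounded $\mathcal L$. This applies in particular to SR1 and BFGS.

Powell (2010) doubts the assumption of bounded matrices in the analysis of the safeguarded SR1 method by Byrd, Khalfan and Schnabel (1996). Theorem 3 shows that smoothness and bounded level sets do not imply it, for any of the three updates.

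For PSB, however, boundedness does hold if the method of Section 4 is applied to a function of Theorem 2(b) whose second derivatives are locally Lipschitz continuous. Indeed, $\sum\|x_k-x_*\|$ is finite, so the accepted steps have finite total length. By (4.1), the increases in the radius then have a finite sum, and hence so do the decreases. A rejected step has length at most $2(\Delta_k-\Delta_{k+1})$, so $\sum\|s_k\|$ is finite. Let $H=\nabla^2F(x_*)$. Formula (2.10) remains true when $B_k$, $B_{k+1}$ and $t_k$ are replaced by $B_k-H$, $B_{k+1}-H$ and $t_k-Hs_k$. Moreover,

$$\|t_k-Hs_k\|/\|s_k\|=O(\|x_k-x_*\|+\|s_k\|).$$

Therefore (2.11) shows that $\|B_k-H\|_F$ is bounded.

Some questions remain. Theorem 2(a) does not assert that the iterates converge to a single point. The construction of Section 4 depends on updating after rejected steps, and we have not treated infinitely differentiable functions when those updates are omitted. Finally, we do not know whether the formulae (4.2) and (4.3), without a bound of order $\sqrt k$, can give a nonstationary limit point when $F$ is analytic and $\mathcal L$ is bounded.
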